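\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\par\medskip}

\title{A Short Proof of the Sharp Bound on the $s$-Energy\\ of Averaging Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chazelle proved that a symmetric averaging system with $n$ agents in the unit
interval and parameter $0<\rho\leq 1/2$ has $s$-energy at most
$(3/\rho s)^{n-1}$, for all $0<s\leq 1$. We give a short, self-contained proof.
One telescoping sum, used twice, replaces the original credit-trading scheme,
along with its induction and its case analysis. Under the same hypotheses, the
argument yields the stronger bounds $(1+1/\rho s)^{n-1}$ and
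$4(1/\rho s)^{n-1}$. We also show that, as a bound for all $n$, $\rho$ and $s$,
the latter has the best possible constant in the base of the exponential.
\end{abstract}

\section{Introduction}

In many models of opinion formation, flocking and synchronization, agents
repeatedly average their states with those of their neighbors in a changing
network. Chazelle introduced the {\em $s$-energy} to obtain convergence rates for
such models when nothing is known about the connectivity of the
network~\cite{total}. He later proved the bound $(3/\rho s)^{n-1}$, from which
those rates follow quickly~\cite{sharp}. This paper gives a simpler proof of that
bound, which also improves it.

Two agents are enough to see where the quantity $1/\rho s$ comes from. Put them
at $0$ and $1$, and at each step let each one cover a fraction $\rho$ of the
distance to the other. The $s$-th powers of their successive distances add up to
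$1/(1-(1-2\rho)^s)$, which is about $1/2\rho s$ for small $\rho$. The task is to
show that every additional agent multiplies this by no more than about
$1/\rho s$.

\paragraph{The $s$-energy.}
Let $g_1,g_2,\ldots$ be graphs on a common set of $n\geq 2$ vertices, called
{\em agents}, with a self-loop at every vertex. At time $t$, each agent has a
position in $[0,1]$, and each edge of $g_t$ is drawn as the closed segment between
its endpoints. The connected components of the union of these segments are the
{\em blocks} at time $t$; a block may be a single point. For $0<s\leq 1$, let
$\ell_t$ be the sum of the $s$-th powers of the block lengths. The $s$-energy is
$\En(s)=\sum_{t\geq 1}\ell_t$.

\paragraph{Averaging systems.}
Fix $0<\rho\leq 1/2$. The sequence is a (symmetric) {\em averaging system} if the
graphs are undirected and the agents move as follows. If the leftmost and
rightmost neighbors of an agent in $g_t$, itself included, are at $L$ and $R$,
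then its position at time $t+1$ lies in
\begin{equation}\label{rule}
\bigl[\,(1-\rho)L+\rho R,\ \ (1-\rho)R+\rho L\,\bigr].
\end{equation}
Nothing else is assumed about the graphs or the moves. This is the model
of~\cite{sharp}.

\paragraph{The results.}
Our main theorem is proved in \S\ref{sec:sorted} and \S\ref{sec:upper}, without
appeal to any earlier result.

\begin{theorem}\label{thm:main}
For $0<\rho\leq 1/2$ and $0<s\leq 1$, every averaging system with $n$ agents in
$[0,1]$ satisfies
\[
\En(s)\leq \Bigl(1+\frac{1}{\rho s}\Bigr)^{n-1}
\qquad\text{and}\qquad
\En(s)\leq \frac{1}{(1-\rho s)^2}\Bigl(\frac{1}{\rho s}\Bigr)^{n-1}.
\]
In particular, $\En(s)\leq (3/\rho s)^{n-1}$ and $\En(s)\leq 4(1/\rho s)^{n-1}$.
\end{theorem}

The first inequality also implies the refinement $2(2/\rho s)^{n-1}$ obtained
in~\cite{sharp} for $n>2$. The second is nearly attained when $\rho$ and $s$ are
small, as we show in \S\ref{sec:lower}:

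\begin{theorem}\label{thm:lower}
For $n\geq 2$, $0<\rho<1/3$ and $0<s\leq 1$, the supremum of $\En(s)$ over all
averaging systems with $n$ agents in $[0,1]$ is at least
$\frac12(\theta/\rho s)^{n-1}$, where $\theta=(1-3\rho)\rho^{2s}$.
\end{theorem}

If $\rho\to0$ and $s\ln(1/\rho)\to 0$, then $\theta\to 1$. Hence no bound
$C(b/\rho s)^{n-1}$ with absolute constants $C$ and $0<b<1$ holds for all
$n,\rho,s$. For fixed $n$, the ratio of our upper and lower bounds tends to $2$ in
this limit. The following remarks relate the proof to earlier work.

\begin{enumerate}
\item
The proof in~\cite{sharp} gives the pair of agents of ranks $i<j$ an account
worth $(x_j-x_i)^s(2/\rho s)^{j-i}$, and routes credits from wider pairs to
narrower ones. That no account is overdrawn is shown by induction on $j-i$, with
cases according to the position of the pair relative to the moving block. Our
potential is the sum of Chazelle's accounts, with $1/\rho s$ in place of
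$2/\rho s$. The new part is the reason why it decreases: we move the right ends of
all the pairs first and the left ends afterward. Each half of this move is a
problem in one index, so that no transfers, induction or classification of pairs
are needed.

\item
Geometrically weighted sums of sorted positions were used as Lyapunov functions
by Hendrickx and Tsitsiklis~\cite{HT}, and by Chazelle and
Karntikoon~\cite[Lemma~3.3]{CK} to bound the $1$-energy. The summation in our
Lemma~\ref{lem:sum} is essentially the one in~\cite{CK}. What we add is that it
applies to the function $\max\{z-c,0\}^s$ of the position $z$, for every $c$, at
the price of changing $\rho$ into $\rho s$. Lemma~\ref{lem:sorted} is Chazelle's
reduction to {\em twist systems}~\cite[Theorem~2.1]{sharp}; we prove the part that
we need in full.

\item
For $s<1$, Chazelle and Karntikoon use a recursion to prove the bound
$(O(mn)/s)^m(1/\rho)^{n-1}$ when every graph has at most $m$ connected
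components~\cite{CK}. For $m=n-1$, this exceeds $(3/\rho s)^{n-1}$ by a factor
$n^{\Theta(n)}$, and we know of no earlier proof of the sharp bound other than the
one in~\cite{sharp}. We do not recover their improvements for small $m$ or for
$s=1$.
\end{enumerate}

\section{The Sorted Dynamics}\label{sec:sorted}

Fix a time $t$ and number the agents so that their positions are
$x_1\leq\cdots\leq x_n$. Let $y_1\leq\cdots\leq y_n$ be the positions at time
$t+1$, also sorted; thus $y_i$ need not be the new position of agent $i$. The
agents in a block have consecutive numbers $u,\ldots,v$. We denote that block by
$[u,v]$; its length is $x_v-x_u$. The blocks partition $\{1,\ldots,n\}$.

\begin{lemma}\label{lem:sorted}
For every block $[u,v]$, we have $x_u\leq y_u\leq y_v\leq x_v$ and, for
$u<j\leq v$,
\begin{equation}\label{twist}
y_j\leq (1-\rho)x_v+\rho x_{j-1},
\qquad
y_{j-1}\geq (1-\rho)x_u+\rho x_j .
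\end{equation}
\end{lemma}

\proof
No edge leaves a block, so agents $u,\ldots,v$ stay in $[x_u,x_v]$. Since the
blocks are disjoint intervals, $y_u,\ldots,y_v$ are the new positions of these
agents, in some order.

By~(\ref{rule}), an agent of the block that has a neighbor at a position
$\leq x_{j-1}$ moves to a position $\leq(1-\rho)x_v+\rho x_{j-1}$. Agents
$u,\ldots,j-1$ have such a neighbor, namely themselves. So does one of the agents
$j,\ldots,v$: take $j$ if $x_j=x_{j-1}$, and otherwise the right endpoint of an
edge covering the gap $(x_{j-1},x_j)$. This makes $j-u+1$ agents, which proves the
first inequality in~(\ref{twist}). The second follows by reflecting the line.
\proofend

\section{Bounding the Energy}\label{sec:upper}

Put $A=1/\rho s\geq 2$ and $\phi(z)=\max\{z,0\}^s$. The function $\phi$ is
nondecreasing. For $p,q\in\mathbb{R}^n$, define
\[
\Phi(p,q)=\sum_{i=1}^n\sum_{j=1}^n A^{j-i}\,\phi(q_j-p_i).
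\]
The potential at time $t$ is $\Phi(x,x)=\sum_{i<j}A^{j-i}(x_j-x_i)^s$, and we
will show that it drops by at least $\ell_t$. The plan is to go from $\Phi(x,x)$
to $\Phi(y,y)$ by way of $\Phi(x,y)$. In the first half, each row of the double
sum measures the agents from a point that does not move; in the second half, each
column does. We begin by checking that $\phi$ preserves the form
of~(\ref{twist}).

\begin{lemma}\label{lem:power}
If $a\leq b$ and $w\leq(1-\rho)b+\rho a$, then
$\phi(w)\leq(1-\rho s)\phi(b)+\rho s\,\phi(a)$.
\end{lemma}

\proof
If $b\leq 0$, both sides vanish. Otherwise, scale so that $b=1$. Replacing $a$ by
$\max\{a,0\}$ preserves the hypothesis and does not change the conclusion, so we
may take $0\leq a\leq 1$. By Bernoulli's inequality and $a\leq a^s$,
\[
\phi(w)\leq\bigl(1-\rho(1-a)\bigr)^s\leq 1-\rho s(1-a)\leq 1-\rho s+\rho s\,a^s .
\]
\proofend

\begin{lemma}\label{lem:sum}
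For every block $[u,v]$ and every real $c$,
\begin{align}
\sum_{j=u}^v A^{j-u}\bigl(\phi(x_j-c)-\phi(y_j-c)\bigr)
  &\ \geq\ \phi(x_v-c)-\phi(y_u-c)\ \geq\ 0, \label{row}\\
\sum_{i=u}^v A^{v-i}\bigl(\phi(c-x_i)-\phi(c-y_i)\bigr)
  &\ \geq\ \phi(c-x_u)-\phi(c-y_v)\ \geq\ 0. \label{col}
\end{align}
\end{lemma}

\proof
Write $f(z)=\phi(z-c)$. For $u<j\leq v$, Lemma~\ref{lem:power}
and~(\ref{twist}) give
\[
A^jf(y_j)\leq (A^j-A^{j-1})f(x_v)+A^{j-1}f(x_{j-1}).
\]
When we sum over $j$, the coefficients of $f(x_v)$ telescope, and we get
\[
\sum_{j=u+1}^v A^jf(y_j)\leq\sum_{j=u}^v A^jf(x_j)-A^uf(x_v).
\]
(This is also true if $u=v$.) Add $A^uf(y_u)$ to both sides and divide by $A^u$.
This proves the first inequality in~(\ref{row}), and the second holds because
$y_u\leq x_v$. Reflecting the line and reversing the numbering leaves the
conclusion of Lemma~\ref{lem:sorted} unchanged and turns~(\ref{row})
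into~(\ref{col}).
\proofend

\noindent{\em Proof of Theorem~\ref{thm:main}.}
Group the indices $j$ by block. By~(\ref{row}) with $c=x_i$, every innermost sum
below is nonnegative, so we may keep only the row $i=u$ for each block:
\begin{align*}
\Phi(x,x)-\Phi(x,y)
&=\sum_{[u,v]}\ \sum_{i=1}^n A^{u-i}\sum_{j=u}^v A^{j-u}
   \bigl(\phi(x_j-x_i)-\phi(y_j-x_i)\bigr)\\
&\geq\sum_{[u,v]}\bigl((x_v-x_u)^s-(y_u-x_u)^s\bigr).
\end{align*}
In the same way, group the indices $i$ by block, apply~(\ref{col}) with $c=y_j$,
and keep only the column $j=v$:
\begin{align*}
\Phi(x,y)-\Phi(y,y)
&=\sum_{[u,v]}\ \sum_{j=1}^n A^{j-v}\sum_{i=u}^v A^{v-i}
   \bigl(\phi(y_j-x_i)-\phi(y_j-y_i)\bigr)\\
&\geq\sum_{[u,v]}(y_v-x_u)^s .
\end{align*}
Since $y_u\leq y_v$, adding the two inequalities gives
\[
\Phi(x,x)-\Phi(y,y)\geq\sum_{[u,v]}(x_v-x_u)^s=\ell_t .
\]
The potential is nonnegative, so $\En(s)$ is at most its value at time $1$. All
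distances are at most $1$, and therefore
\[
\En(s)\leq\sum_{k=1}^{n-1}(n-k)A^k .
\]
As $n-k\leq\binom{n-1}{k}$ for $1\leq k\leq n-1$, this sum is at most
$(1+A)^{n-1}$. It is also at most
$A^{n-1}\sum_{m\geq1}mA^{1-m}=A^{n-1}/(1-\rho s)^2$. The last sentence of the
theorem follows from $A\geq 2$.
\proofend

\section{Applications}

We record how two consequences drawn in~\cite{sharp} follow from the new proof.
Throughout, $0<\rho\leq 1/2$ and the agents lie in $[0,1]$.

\subsection{The communication count}

For $\eps>0$, let $\mathcal{C}_\eps$ be the number of times $t$ at which some edge
of $g_t$ has length at least $\eps$. Each of them contributes at least $\eps^s$
to the $s$-energy, so $\mathcal{C}_\eps\leq 4\eps^{-s}(1/\rho s)^{n-1}$. Taking
$s=1$ if $\eps\geq e^{1-n}$, and $s=(n-1)/\ln(1/\eps)$ otherwise, we obtain
\[
\mathcal{C}_\eps\leq
4\left(\frac{e}{\rho}\,\max\Bigl\{1,\ \frac{\ln(1/\eps)}{n-1}\Bigr\}\right)^{n-1}.
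\]
This implies Theorem~1.2 of~\cite{sharp}, with explicit constants.

\subsection{Twist systems and directed graphs}

Section~\ref{sec:upper} uses only the conclusion of Lemma~\ref{lem:sorted}. The
twist systems of~\cite{sharp} satisfy that conclusion by definition, with each
stationary point counted as a block of its own. So Theorem~\ref{thm:main} holds
for them.

The theorem also holds for directed graphs $g_t$ with self-loops, where $L$ and
$R$ in~(\ref{rule}) refer to out-neighbors, provided that each $g_t$ is
{\em cut-balanced}, meaning that every edge lies on a directed cycle. Indeed,
Lemma~\ref{lem:sorted} used symmetry only to know that a gap covered by an edge is
crossed in both directions, and a directed cycle through that edge supplies both
crossings.

\section{The Lower Bound Proof}\label{sec:lower}

We prove Theorem~\ref{thm:lower} with the recursive construction
of~\cite{total}, which is also used in~\cite[\S5]{sharp}. We add one move (step~2
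below) that keeps the recursive part very close to the left end.

Let $M_n$ be the supremum of the $s$-energy over finite runs that start with
agents $1,\ldots,n-1$ at $0$ and agent $n$ at $1$. A finite run extends to an
averaging system by using only self-loops from then on, and $M_n$ is finite by
Theorem~\ref{thm:main}. For $n\geq 3$, consider the following run, in which
self-loops are understood.

\begin{enumerate}
\item Join agents $n-1$ and $n$, and move them to $\rho$ and $1-\rho$.
\item Form a clique on $1,\ldots,n-1$. Move agents $1,\ldots,n-2$ to $\rho^2$ and
agent $n-1$ to $2\rho^2$. This obeys~(\ref{rule}) because
$2\rho^2\leq\rho-\rho^2$.
\item Let agents $1,\ldots,n-1$ perform any run counted by $M_{n-1}$, scaled to
$[\rho^2,2\rho^2]$.
\item Form a clique on $1,\ldots,n-1$ and move them all to the midpoint of their
span.
\end{enumerate}

The outcome is a copy of the starting configuration, scaled by a factor of at
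least $1-\rho-2\rho^2>0$, from which we can continue with any run counted by
$M_n$. Hence
\[
M_n\geq\rho^{2s}M_{n-1}+(1-\rho-2\rho^2)^sM_n .
\]
For $0<z<1$, we have $1-(1-z)^s\leq -s\ln(1-z)\leq sz/(1-z)$. With
$z=\rho+2\rho^2$, the right-hand side is at most $\rho s/(1-3\rho)$, since
$(1+2\rho)(1-3\rho)\leq 1-\rho-2\rho^2$. It follows that
$M_n\geq(\theta/\rho s)M_{n-1}$. With $z=2\rho$, the two-agent system of the
introduction gives $M_2\geq(1-2\rho)/2\rho s\geq\theta/2\rho s$. Therefore
$M_n\geq\frac12(\theta/\rho s)^{n-1}$.
\proofend

\end{document}
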